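# Near-Optimal Payments for Incentivized Exploration with Heterogeneous Users

Claude

*Autonomous unpublished manuscript*

## Abstract

Myopic users with diverse tastes try many options on their own, so a platform should need to pay them little to explore. The existing guarantee is much weaker than this suggests. When each of $N$ arms is the favorite of at least an unknown fraction $p$ of the users, Chen, Frazier and Kempe (2018) obtain total payments $O(N^2e^{2/p})$ and regret $O(Ne^{2/p}+N\log^3T)$. We determine the order of both quantities. Our mechanism does not know $p$, pays $\tilde O(\sigma^2L/p)$ over an infinite horizon, and has regret $\tilde O((\sigma^2L/p)\log T)$. Here $\sigma$ is the noise level, $L$ bounds the density of near-ties, and the hidden logarithmic factors do not involve $T$. We prove lower bounds that match up to these factors. The same mechanism stays nearly minimax optimal when some arms are nobody's favorite or near-ties are common.

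## 1 Introduction

Review platforms learn about products only through the choices of their users. Each user takes the product that currently looks best, so a good product with unlucky early reviews may never be tried again. The platform can repair this with payments (Frazier et al., 2014). If all users have the same preferences, logarithmic regret requires total payments that grow without bound (Wang and Huang, 2018).

Chen et al. (2018) showed that heterogeneity changes this conclusion. In their model each arm has a vector of attributes, and each user weighs the attributes privately. If every arm is the favorite of at least a fraction $p>0$ of the users, a finite budget suffices forever.

Their bounds, however, contain the factor $e^{2/p}$. They replace it by a polynomial only when $p$ is known or preferences are discrete. Knowing $p$ is a strong requirement, because $p$ depends on the attributes being learned. Moreover $p\le1/N$, so the general bounds are exponential in the number of arms. This leaves the following question.

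> *How much must a platform that does not know $p$ pay, and how small can its regret be?*

We show that both quantities are linear in $1/p$ up to logarithmic factors, and that the regret grows as $\log T$. Our mechanism never estimates $p$. In each round it starts from an optimistic bonus on every arm and withdraws each bonus that is not needed to retain half of the exploration it would induce.

### 1.1 Contributions

- We propose $\texttt{BOW}$ (Algorithm 1). In the setting of Chen et al. (2018), it reduces the dependence on $1/p$ from exponential to nearly linear, and the dependence on $T$ from $\log^3T$ to $\log T$ (Theorem 2). The bounds have no explicit dependence on the number of attributes.

- When every user has a clear favorite, as with finitely many types and no ties, total regret and payments are logarithmic in $1/p$ (Corollary 1). The earlier bound for discrete preferences is polynomial in $1/p$.

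- We prove that every mechanism with sublinear regret must pay $\Omega(\sigma^2L/p)$ on some instance (Theorem 3). We also prove a regret lower bound of $\Omega((\sigma^2L/p)\log T)$ that holds under unlimited payments (Theorem 4).

- We treat the case with no lower bound on $p$. If near-ties are rare, the minimax regret has order $N^{2/3}T^{1/3}$ up to a logarithmic factor, and $\texttt{BOW}$ attains it. With no assumption on preferences, its regret and payments are $O(\sigma\sqrt{NT\log(NT)})$ (Theorems 1 and 4).

### 1.2 Related work

**Incentivized exploration.** Kremer et al. (2014) induce exploration by controlling information, and Frazier et al. (2014) do so with payments. Han et al. (2015) allow users to value money differently. Immorlica et al. (2019) study heterogeneous users in the information-based model. Wang and Huang (2018) use payments to implement standard bandit algorithms, including UCB (Auer et al., 2002).

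The closest work is Chen et al. (2018), whose model and assumptions we adopt. Their algorithm pays for rarely pulled arms whose probability of being chosen for free is small. We also base the decision on choice probabilities, but we compare an arm's demand with and without its bonus. To our knowledge, their bounds have not been improved since.

**Free exploration.** Greedy algorithms can succeed when contexts are diverse (Kannan et al., 2018; Bastani et al., 2021). A recurring argument is that, once estimates reach a fixed accuracy, greedy choices supply information at a linear rate. It appears for linear contextual bandits in Goldenshluger and Zeevi (2013) and for randomly weighted objectives in Ann and Oh (2026). We use it for the late rounds in Theorem 2. Our regret lower bounds adapt the van Trees argument of Goldenshluger and Zeevi (2009). The new ingredient is the withdrawal rule, which reaches the required accuracy at nearly minimal cost without knowing what that accuracy is.

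## 2 Problem settings

### 2.1 Notations

We write $[n]=\{1,\dots,n\}$ and use $\mathbf 1\{\cdot\}$ for an indicator. The vector $e_k$ is the $k$-th basis vector, and $x[k]$ is the $k$-th coordinate of $x$. The letters $C$ and $\kappa$ denote positive universal constants whose values may change between occurrences.

### 2.2 Incentivized exploration with heterogeneous users

There are $N\ge2$ arms with unknown attribute vectors $\mu_i\in\mathbb R^d$. Arm $i$ produces i.i.d. outcomes $Y_{i,1},Y_{i,2},\dots$ with mean $\mu_i$, and $\bar Y_{i,n}$ is the average of the first $n$. One outcome of each arm is public at the start. At the beginning of round $t$, arm $i$ has $n_i(t)\in[t]$ public outcomes, with average $\hat\mu_i(t)$.

In round $t$, the principal posts payments $c_1(t),\dots,c_N(t)\ge0$. A user arrives with a private type $\theta_t\sim F$, independent of the past and of all outcomes. The user chooses
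$$a(t)\in\arg\max_{i\in[N]}\big\{\theta_t^\top\hat\mu_i(t)+c_i(t)\big\},$$
with ties broken in a fixed order. We call the quantity in braces the *score* of arm $i$. The principal pays $v_t=c_{a(t)}(t)$, and the next outcome of arm $a(t)$ becomes public.

**Assumption 1 (Boundedness and noise).** The distribution $F$ is supported on the Euclidean unit ball. For all $i$ and $u\in\mathbb R^d$, $\mathbb E\exp(u^\top(Y_{i,1}-\mu_i))\le\exp(\sigma^2\|u\|_2^2/2)$.

Assumption 1 holds throughout, and any compact support can be rescaled to fit it. As in Chen et al. (2018), the principal knows $F$ but does not observe $\theta_t$. We also let the principal know $\sigma$.

#### 2.2.1 Regret and payments

Let $b(\theta)$ maximize $\theta^\top\mu_i$, with ties broken in the fixed order. The regret of round $t$ is $r_t=\theta_t^\top(\mu_{b(\theta_t)}-\mu_{a(t)})$. We study
$$\mathbf{Reg}(T)=\sum_{t=1}^T\mathbb E[r_t],\qquad \mathbf{Pay}(T)=\sum_{t=1}^T\mathbb E[v_t].$$

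#### 2.2.2 Near-ties

**Definition 1 (Gap and near-tie function).** The gap of type $\theta$ is $g(\theta)=\min_{j\ne b(\theta)}\theta^\top(\mu_{b(\theta)}-\mu_j)$. The near-tie function is $q(z)=F(g\le z)$.

A user who chooses any arm other than $b(\theta)$ has regret at least $g(\theta)$.

## 3 Proposed algorithm

### 3.1 Bonus Offer and Withdrawal ($\texttt{BOW}$) algorithm

Let $\bar n_i(t)$ be the largest number in $\{1,4,16,\dots\}$ that is at most $n_i(t)$. Define the *widths*
$$\varepsilon_i(t)=\sigma\sqrt{2\ell_t/\bar n_i(t)},\qquad \ell_t=6\log(2Nt),$$
and let $\varepsilon_{\max}(t)=\max_i\varepsilon_i(t)$. Because of the rounding, two unequal widths in the same round differ by a factor of at least two. We omit $t$ when the round is fixed.

---

**Algorithm 1** Bonus Offer and Withdrawal ($\texttt{BOW}$)

**Input:** type distribution $F$, noise level $\sigma$.

For $t=1,2,\dots$:

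1. Order the arms by decreasing width, and set $c_i\leftarrow3\varepsilon_i$ for all $i$.
2. For each arm $i$ in this order:
   - Let $D_i$ be the set of types that choose $i$ under the current vector $c$.
   - Let $D_i^-\subseteq D_i$ consist of those that would choose an arm *later in the order* if $c_i$ were set to $0$.
   - If $F(D_i^-)\le F(D_i)/2$, set $c_i\leftarrow0$.
3. Post $c$, and observe the chosen arm and its outcome.

---

**Offer.** If the payments of Step 1 were posted, every user would act as a UCB algorithm for their own utility. The principal would then pay in every round.

**Withdrawal.** Step 2 keeps a bonus only if most of the arm's users would otherwise move to an arm later in the order. A move to an earlier arm does no harm, since that arm is at least as uncertain. Each round requires $2N$ probabilities of polyhedral sets under $F$.

### 3.2 Exploration sustained by loyal users

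Consider a user whose gap is large compared with the width of their favorite arm. Such a user never leaves that arm for a better-known one, whatever bonuses remain. A bonus therefore survives only while these users are outnumbered by undecided or mistaken ones. This ties payments to the frequency of near-ties. Payments stop once near-ties at the current accuracy are rarer than the users who favor each arm.

## 4 Analysis

Theorem 2 uses the following two conditions of Chen et al. (2018). The algorithm knows neither constant.

**Assumption 2 (Every arm is a favorite).** There is $p>0$ such that $F(b=i)\ge p$ for all $i\in[N]$.

**Assumption 3 (Rare near-ties).** There is $L>0$ such that $q(z)\le Lz$ for all $z\ge0$.

If the inequality in Assumption 3 is only given for $z\le\hat z$, it holds for all $z$ with $L$ replaced by $\max(L,1/\hat z)$.

**Definition 2 (Accurate and loyal types).** A type $\theta$ is *accurate* in round $t$ if $|\theta^\top(\hat\mu_i(t)-\mu_i)|<\varepsilon_i(t)$ for all $i$. Let $\delta_t$ be the $F$-measure of the types that are not accurate. A type is *loyal to arm $i$* if it is accurate, $b(\theta)=i$, and $g(\theta)>5\varepsilon_i(t)$.

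Accuracy is defined separately for each type, which is why $d$ does not enter our bounds.

### 4.1 Regret and payments on every instance

The first two lemmas hold in every round and for every history. In both, $a=a(\theta)$ denotes the choice of type $\theta$ under the posted payments.

**Lemma 1 (Withdrawal preserves exploration).** For every $x\ge0$,
$$F(\varepsilon_a>x)\ge\tfrac12\big(F(\varepsilon_b>x)-\delta_t\big).$$

**Lemma 2 (Loyal types receive at most half of the payments).** If the posted payment $c_i$ is positive, then
$$F(a=i)\le2F(a=i\text{ and }\theta\text{ is not loyal to }i).$$
Consequently, $\mathbb E[v_t]\le2\,\mathbb E\big[v_t\mathbf 1\{\theta_t\text{ is not loyal to }a(t)\}\big]$.

The proofs are in Appendix A.2.

**Theorem 1 (Bound for every instance).** For all $T\ge1$ and $z>0$, $\texttt{BOW}$ satisfies
$$\mathbf{Reg}(T)+\mathbf{Pay}(T)\le C\left(\frac{N\sigma^2\ell_T}{z}+Tz\,q(z)+\sigma\right).$$

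The proof is in Appendix A.3.

**Discussion of Theorem 1.** Using only $q\le1$ and optimizing $z$ gives $C\sigma\sqrt{NT\ell_T}$. Up to the logarithm, this is the minimax rate for ordinary bandits, which correspond to a point mass $F$. Under Assumption 3 the bound becomes
$$C\big((N\sigma^2\ell_T)^{2/3}(LT)^{1/3}+\sigma\big).$$
Both bounds allow arms that no user prefers.

### 4.2 Bounded payments and logarithmic regret

Under Assumption 2, Lemma 1 forces all widths to shrink.

**Lemma 3 (Decay of the widths).** Suppose Assumption 2 holds, and let $\rho_t=7\sigma\ell_t/\sqrt{pt}$. For every $t$,
$$\mathbb P(\varepsilon_{\max}(t)>\rho_t)\le(Nt)^{-4}.$$

**Lemma 4 (End of payments).** Suppose Assumption 2 holds and $q(z)\le p/4$ for some $z>0$. There is an integer $\tau\ge1$ with $\ell_{2\tau}\le C\log\frac{1+\sigma/z}{p}$ such that the following hold for every $t\ge\tau$.

1. We have $5\rho_t\le z$ and $pt\ge48\ell_t$.
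2. The event $Q_t=\{\varepsilon_{\max}(t)\le\rho_t,\ \delta_t\le p/4\}$ has probability at least $1-2(Nt)^{-4}$.
3. On $Q_t$, all posted payments are zero, and each arm is chosen with conditional probability at least $p/2$.

The proofs are in Appendices B.1 and B.2. We now state the main result.

**Theorem 2 (Payments and regret of $\texttt{BOW}$).** Suppose Assumptions 2 and 3 hold, and let $\Lambda=\log\frac{1+\sigma L}{p}$. Then, for all $T\ge1$,
$$\mathbf{Pay}(\infty)\le C\left(\frac{\sigma^2L}{p}\Lambda^3+\sigma\right),\qquad
\mathbf{Reg}(T)\le C\left(\frac{\sigma^2L}{p}\big(\Lambda^3+\log N\log T\big)+\sigma\right).$$

The proof is in Appendix B.3.

**Discussion of Theorem 2.** The theorem removes the factor $e^{2/p}$ for arbitrary distributions $F$ satisfying the assumptions, with $p$ unknown. The factor $1/p$ in front of $\log T$ does not appear in the earlier $\log^3T$ term. It is no loss, since $p^{-1}\log T\le p^{-3/2}+\log^3T$, and Theorem 4 shows that it is necessary.

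**Corollary 1 (Separated preferences).** Suppose Assumption 2 holds and $q(z)=0$ for some $z>0$. Then
$$\mathbf{Reg}(\infty)+\mathbf{Pay}(\infty)\le C\left(\frac{N\sigma^2}{z}\log\frac{1+\sigma/z}{p}+\sigma\right).$$

The proof is in Appendix B.4.

### 4.3 Lower bounds

In this subsection $K=N-1$, $d=N$, and the noise is $\mathcal N(0,\sigma^2I)$, independent across arms. All types have nonnegative coordinates.

**Theorem 3 (Lower bound on payments).** Let $0<p\le1/(4K)$, $0<z\le\sigma$ and $L=Kp/z$. There is an instance that satisfies Assumptions 2 and 3, has $g\ge z$ almost surely, and has the following property. Every mechanism with $\mathbf{Reg}(T)=o(T)$ on this instance satisfies
$$\mathbf{Pay}(\infty)\ge\kappa\frac{K\sigma^2}{z}=\kappa\frac{\sigma^2L}{p}.$$

**Theorem 4 (Lower bounds on regret).** Fix $L>0$ and $0<p\le1/(4K)$, and let $T$ be sufficiently large in terms of $N,\sigma,L,p$. For every mechanism, whatever it pays:

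1. Some instance satisfying Assumptions 2 and 3 has $\mathbf{Reg}(T)\ge\kappa(\sigma^2L/p)\log T$.
2. Some instance satisfying Assumption 3 has $\mathbf{Reg}(T)\ge\kappa(N\sigma^2)^{2/3}(LT)^{1/3}$.

The proofs are in Appendix C.

**Discussion of Theorems 3 and 4.** Theorem 3 covers every $L\ge Kp/\sigma$, and it holds even if the principal knows all the attributes. In this range it matches the payment bound of Theorem 2 up to $\Lambda^3$, and Corollary 1 up to one logarithm. Ignorance of $p$ therefore costs at most polylogarithmic factors in the worst case.

Theorem 4 matches the coefficient of $\log T$ up to $\log N$. It also shows that polylogarithmic regret cannot hold uniformly without a lower bound on $p$.

## 5 Conclusion

We showed that incentivizing exploration by heterogeneous users costs $\tilde\Theta(\sigma^2L/p)$ in payments and $\tilde\Theta((\sigma^2L/p)\log T)$ in regret in the worst case. One mechanism attains both bounds without knowing $p$, $L$ or $T$, and it remains nearly optimal when the assumptions on preferences fail. The factors $\Lambda^3$ and $\log N$ still separate our upper and lower bounds. The mechanism also relies on $F$ and $\sigma$, and we leave open whether the same guarantees are possible without them.

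## Appendix A. Analysis on every instance

### A.1 Technical lemmas

For a fixed type $\theta$, define
$$W_n(\theta)=\max_{i\in[N]}\ \sup_{m\ge n}\big|\theta^\top(\bar Y_{i,m}-\mu_i)\big|.$$
Lemma D.1 and a union bound give
$$\mathbb P(W_n(\theta)\ge x)\le2Ne^{-nx^2/(2\sigma^2)},\qquad\text{and hence}\qquad \mathbb E[W_n(\theta)^2]\le\frac{2\sigma^2(1+\log2N)}{n}.\tag{1}$$

Call a sequence of events $(B_t)$ *negligible* if $\mathbb P(B_t)\le CN^{-2}t^{-3}$.

**Lemma A.1.** We have $\mathbb P(\theta_t\text{ is not accurate})=\mathbb E[\delta_t]\le(2Nt)^{-5}$. For every negligible sequence,
$$\sum_{t\ge1}\mathbb E\big[(r_t+v_t)\mathbf 1_{B_t}\big]\le C\sigma.$$

*Proof.* If a fixed type $\theta$ is not accurate in round $t$, then $|\theta^\top(\bar Y_{i,n}-\mu_i)|\ge\sigma\sqrt{2\ell_t/n}$ for some $i\in[N]$ and $n\in[t]$. This has probability at most $2Nte^{-\ell_t}=(2Nt)^{-5}$. Integrating over $\theta$ proves the first claim.

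The chosen arm scores at least as high as $b(\theta_t)$, so
$$r_t\le v_t+2\max_i\big|\theta_t^\top(\hat\mu_i(t)-\mu_i)\big|\le v_t+2W_1(\theta_t).\tag{2}$$
Also $v_t\le3\sigma\sqrt{2\ell_t}$. By (1), $\mathbb E[(r_t+v_t)^2]\le C\sigma^2\ell_t$. Cauchy–Schwarz bounds the sum by $C\sigma\sum_t\sqrt{\ell_t}\,N^{-1}t^{-3/2}\le C\sigma$. ∎

**Lemma A.2.** Let $\theta$ be accurate, and let $c$ be any vector with $0\le c_i\le3\varepsilon_i$ for all $i$.

1. If $\theta$ chooses $a$, its regret is at most $4\varepsilon_a+\varepsilon_{b(\theta)}$.
2. If $\theta$ is loyal to $i$, it strictly prefers $i$ to every $j\ne i$ with $\varepsilon_j\le\varepsilon_i$.
3. If $g(\theta)>5\varepsilon_{\max}$, then $\theta$ chooses $b(\theta)$ and is loyal to it.

*Proof.* The score of each arm $j$ lies strictly between $\theta^\top\mu_j-\varepsilon_j$ and $\theta^\top\mu_j+4\varepsilon_j$. Thus $j$ can score at least as high as $b=b(\theta)$ only if $\theta^\top(\mu_b-\mu_j)<4\varepsilon_j+\varepsilon_b$. All three claims follow. ∎

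### A.2 Proofs of Lemmas 1 and 2

Fix a round and number the arms in processing order, leaving the users' tie-breaking rule unchanged. Let $a_k(\theta)$ be the choice of $\theta$ after $k$ arms have been processed. Then $a_0$ is the choice under all bonuses, $a_N=a$, and $D_k=\{a_{k-1}=k\}$.

Processing arm $k$ can only lower $c_k$, so it moves only types in $D_k$. This has two consequences.

- **(P1)** We have $\{a_0=k\}\subseteq D_k$.
- **(P2)** A type with $a_k\le k$ never moves after step $k$.

*Proof of Lemma 1.* Let $G_k=\{\theta\in D_k:a_k(\theta)\le k\}$. If the bonus of arm $k$ is kept, then $G_k=D_k$. If it is withdrawn, then $G_k=D_k\setminus D_k^-$. In both cases $F(G_k)\ge F(D_k)/2$.

By (P2), the sets $G_k$ are disjoint and $a\le k$ on $G_k$. Together with (P1), this gives for every $j$
$$F(a\le j)\ge\sum_{k\le j}F(G_k)\ge\tfrac12F(a_0\le j).$$
The arms of width greater than $x$ form an initial segment of the order. Hence $F(\varepsilon_a>x)\ge\frac12F(\varepsilon_{a_0}>x)$.

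It remains to show that $\varepsilon_{a_0}\ge\varepsilon_b$ for every accurate type. If this fails, the rounding gives $\varepsilon_{a_0}\le\varepsilon_b/2$, and then
$$\theta^\top\hat\mu_{a_0}+3\varepsilon_{a_0}<\theta^\top\mu_b+4\varepsilon_{a_0}\le\theta^\top\mu_b+2\varepsilon_b<\theta^\top\hat\mu_b+3\varepsilon_b.$$
This contradicts the definition of $a_0$. ∎

*Proof of Lemma 2.* Suppose the bonus of arm $i$ is kept. Then $F(D_i\setminus D_i^-)<F(D_i^-)$. By (P2), every type in $D_i$ ends at arm $i$. By Lemma A.2(2), no type in $D_i^-$ is loyal to $i$.

Now take a type that is loyal to $i$ and ends at $i$. Lemma A.2(2) rules out $a_{i-1}>i$, and (P2) rules out $a_{i-1}<i$. So this type belongs to $D_i\setminus D_i^-$. Therefore
$$F(a=i,\ \text{loyal to }i)\le F(D_i\setminus D_i^-)<F(D_i^-)\le F(a=i,\ \text{not loyal to }i).$$
This proves the first claim. For the second, multiply by $c_i$, sum over $i$, and average over the history. ∎

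### A.3 Proof of Theorem 1

Let $x=z/5$ and $h(\varepsilon)=\varepsilon\mathbf 1\{\varepsilon>x\}$. Consider an accurate type with choice $a$, regret $r$ and payment $v$. We first claim that
$$r\le z\mathbf 1\{g\le z\}+5h(\varepsilon_a)+5h(\varepsilon_b).\tag{3}$$
Lemma A.2(1) gives $r\le5\max(\varepsilon_a,\varepsilon_b)$, which proves (3) when the maximum exceeds $x$. Otherwise $r\le z$, and $r>0$ implies $g\le r\le z$.

We next claim that
$$v\,\mathbf 1\{\text{not loyal to }a\}\le z\mathbf 1\{g\le z\}+3h(\varepsilon_a)+r.\tag{4}$$
Since $v\le3\varepsilon_a$, this is immediate if $\varepsilon_a>x$ or $g\le z$. In the remaining case $g>z\ge5\varepsilon_a$. A type that is not loyal to $a$ must then have $a\ne b$, so $r\ge g\ge v$.

For $s\ge0$, the condition $h(\varepsilon)>s$ is equivalent to $\varepsilon>\max(x,s)$. Integrating Lemma 1 over $s\in[0,\varepsilon_{\max}]$ gives
$$\int h(\varepsilon_b)\,dF\le2\int h(\varepsilon_a)\,dF+\delta_t\,\sigma\sqrt{2\ell_t}.\tag{5}$$

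By Lemma A.1, inaccurate users and the last term of (5) contribute at most $C\sigma$ over all rounds. Combining (3), (4) and (5) with Lemma 2 yields
$$\mathbf{Reg}(T)+\mathbf{Pay}(T)\le C\Big(Tzq(z)+\mathbb E\sum_{t\le T}h\big(\varepsilon_{a(t)}(t)\big)+\sigma\Big).$$

Let $\omega=\sigma\sqrt{8\ell_T}$. Up to round $T$, an arm with $n$ public outcomes has width at most $\omega/\sqrt n$. Each arm is chosen at most once for each value of $n$. Thus, on every sample path,
$$\sum_{t\le T}h\big(\varepsilon_{a(t)}(t)\big)\le N\sum_{1\le n<\omega^2/x^2}\frac{\omega}{\sqrt n}\le\frac{2N\omega^2}{x}=\frac{80N\sigma^2\ell_T}{z}.$$
This completes the proof. ∎

## Appendix B. Analysis when every arm is a favorite

### B.1 Proof of Lemma 3

If $pt<6\ell_t$, then $\varepsilon_{\max}(t)\le\sigma\sqrt{2\ell_t}\le\rho_t$ always holds. Otherwise, let $m$ be the largest power of four that is at most $pt/(6\ell_t)$, and define
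$$X_s=\sum_{i=1}^N\max\{m-n_i(s),0\}.$$

In round $s$, at least $X_s/m$ arms have $n_i(s)<m$. Because $m$ is a power of four, these are exactly the arms with $\varepsilon_i(s)>\sigma\sqrt{2\ell_s/m}$. By Lemma 1 and Assumption 2, one of them is chosen with conditional probability at least $(pX_s/m-\delta_s)/2$. Such a choice lowers $X_s$ by one. Hence
$$\mathbb E[X_{s+1}]\le\Big(1-\frac p{2m}\Big)\mathbb E[X_s]+\tfrac12\mathbb E[\delta_s].$$

Apply this for $s=\lceil t/2\rceil,\dots,t-1$. There are between $t/3$ and $t/2$ such rounds, and each has $\mathbb E[\delta_s]\le(Nt)^{-5}$. We obtain
$$\mathbb E[X_t]\le Nm\,e^{-pt/(6m)}+\frac t4(Nt)^{-5}\le Nt\,e^{-\ell_t}+\frac14(Nt)^{-4}\le(Nt)^{-4}.$$

Since $X_t$ is a nonnegative integer, it vanishes with probability at least $1-(Nt)^{-4}$. In that case $\bar n_i(t)\ge m>pt/(24\ell_t)$ for all $i$, so $\varepsilon_{\max}(t)\le\sigma\ell_t\sqrt{48/(pt)}\le\rho_t$. ∎

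### B.2 Proof of Lemma 4

Let $A=35^2(1+\sigma/z)^2/p$ and $\tau=\lceil2N(576A)^2\rceil$. From $\log y\le4y^{1/4}$ we get $\ell_t^2\le576\sqrt{2Nt}$. Thus $t\ge A\ell_t^2$ for all $t\ge\tau$, which implies part 1. The bound on $\ell_{2\tau}$ follows from $2\le N\le1/p$.

By Markov's inequality and $pt\ge1$,
$$\mathbb P(\delta_t>p/4)\le4(2Nt)^{-5}/p\le(Nt)^{-4}.$$
Together with Lemma 3, this proves part 2.

For part 3, work on $Q_t$. Let $U$ be the set of types that are inaccurate or have $g\le z$, so that $F(U)\le p/2$. Since $z\ge5\varepsilon_{\max}$, Lemma A.2(3) shows that every type outside $U$ chooses its favorite under every payment vector the algorithm considers. For each arm $i$, it follows that
$$D_i^-\subseteq U,\qquad D_i\setminus D_i^-\supseteq\{b=i\}\setminus U.$$
Hence $F(D_i^-)\le p/2\le F(D_i\setminus D_i^-)$, and the bonus of arm $i$ is withdrawn. The types in $\{b=i\}\setminus U$ have measure at least $p/2$ and choose $i$. ∎

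### B.3 Proof of Theorem 2

Apply Lemma 4 with $z=p/(4L)$. Then $\ell_{2\tau}\le C\Lambda$.

**Early rounds.** Let $t<2\tau$. By Lemmas A.1 and 3, outside a negligible event $\theta_t$ is accurate and $\varepsilon_{\max}(t)\le\rho_t$. Suppose both hold. If $g(\theta_t)>5\rho_t$, then by Lemma A.2 the user has zero regret and is loyal to the chosen arm. Otherwise $r_t\le5\rho_t$ and $v_t\le3\rho_t$.

By Lemma 2, regret and payments over the early rounds sum to at most
$$C\sigma+\sum_{t<2\tau}11\rho_t\,q(5\rho_t)\le C\sigma+55L\sum_{t<2\tau}\frac{49\sigma^2\ell_t^2}{pt}\le C\Big(\sigma+\frac{\sigma^2L}p\Lambda^3\Big).\tag{6}$$

**Late rounds.** Let $t\ge2\tau$. The probability that $Q_s$ fails for some $s\in\{\lceil t/2\rceil,\dots,t\}$ is at most $32N^{-4}t^{-3}$. If none fails, then for each arm $i$ the conditional probabilities of choosing $i$ before round $t$ sum to at least $pt/6$. By Lemma D.2, the probability that none fails and yet some arm has $n_i(t)<pt/12$ is at most $Ne^{-pt/48}\le Ne^{-\ell_t}$.

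Outside a negligible event, therefore,
$$v_t=0\qquad\text{and}\qquad\min_i n_i(t)\ge n:=\lceil pt/12\rceil.\tag{7}$$
By Lemma A.1, the late rounds contribute at most $C\sigma$ to the payments. With (6), this proves the payment bound.

When (7) holds, the first inequality in (2) gives $r_t\le2W_n(\theta_t)$. Positive regret is at least the gap, so
$$r_t\le2W_n(\theta_t)\,\mathbf 1\{g(\theta_t)\le2W_n(\theta_t)\}.$$

Let $V\ge0$ be independent of $\theta_t$, with $\mathbb P(V\ge y)=\min\{1,2Ne^{-ny^2/(8\sigma^2)}\}$. The type $\theta_t$ is independent of the outcomes. So by (1), conditionally on $\theta_t$, the variable $2W_n(\theta_t)$ is stochastically dominated by $V$. The map $y\mapsto y\mathbf 1\{g\le y\}$ is nondecreasing, and hence
$$\mathbb E\big[r_t\mathbf 1\{(7)\text{ holds}\}\big]\le\mathbb E[Vq(V)]\le L\,\mathbb E[V^2]\le\frac{96\sigma^2L(1+\log2N)}{pt}.$$
Sum this over $2\tau\le t\le T$. Adding (6) and the contribution $C\sigma$ of the negligible events proves the regret bound. ∎

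### B.4 Proof of Corollary 1

Take $\tau$ from Lemma 4 with the given $z$. By Theorem 1, rounds up to $\tau$ contribute at most $C(N\sigma^2\ell_\tau/z+\sigma)$.

For $t>\tau$, outside a negligible event $Q_t$ holds and $\theta_t$ is accurate. Then $v_t=0$. Also $g(\theta_t)>z\ge5\varepsilon_{\max}(t)$ almost surely, so $r_t=0$ by Lemma A.2(3). Lemma A.1 bounds the remaining contribution by $C\sigma$. ∎

## Appendix C. Lower bounds

In both proofs, arms and coordinates are indexed by $0,1,\dots,K$.

### C.1 Proof of Theorem 3

**Instance.** For $k\in[K]$, type $e_k$ has probability $p$. Type $e_0$ has probability $1-Kp$. Set $\mu_0=0$. For $k\in[K]$, set $\mu_k[k]=z$ and set all other coordinates of $\mu_k$ to $-G$. The number $G\ge z/(Kp)$ is chosen at the end.

Type $e_k$ favors arm $k$ with gap $z$, and type $e_0$ favors arm $0$ with gap $G$. Thus $q$ equals $0$ on $[0,z)$, $Kp$ on $[z,G)$, and $1$ afterwards. Assumptions 2 and 3 hold with the stated constants.

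If $\mathbf{Reg}(T)=o(T)$, then each arm $k\in[K]$ is chosen infinitely often almost surely. Indeed, on the event that it is not, the strong law gives $\liminf_TT^{-1}\sum_{t\le T}r_t\ge pz$. By Fatou's lemma, this event has probability zero.

**A pathwise bound.** Call a choice *foreign* if an arm $k\in[K]$ is chosen by a type other than $e_k$. Let $E_k$ be the event that, at all times, at least as many users of type $e_0$ as of type $e_k$ have arrived. By the gambler's ruin formula,
$$\mathbb P(E_k)=1-\frac p{1-Kp}\ge\frac23.$$
Put $n_*=\lfloor\sigma^2/z^2\rfloor\ge1$ and
$$Z=\sum_{k=1}^K\mathbf 1_{E_k}\sum_{n=1}^{n_*}Z_{k,n},\qquad Z_{k,n}=\max\Big\{0,\ \inf_{m\ge n}\bar Y_{0,m}[k]-\bar Y_{k,n}[k]\Big\}.$$

Suppose no foreign choice ever occurs. Then all users of type $e_0$ choose arm $0$, and only users of type $e_k$ choose arm $k$. On $E_k$ this gives $n_0(t)\ge n_k(t)$ for all $t$. The user who chooses arm $k$ when $n_k(t)=n$ must weakly prefer it to arm $0$, and so is paid at least $Z_{k,n}$. The total payment is then at least $Z$.

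Let $A_G$ be the event that $\|\bar Y_{i,n}-\mu_i\|_\infty\le G/4$ for all $i$ and $n$. On $A_G$, comparison with arm $0$ shows that any foreign choice is paid at least $G/2$. Combining the two cases,
$$\mathbf{Pay}(\infty)\ge\mathbb E\big[\mathbf 1_{A_G}\min\{G/2,Z\}\big].\tag{8}$$

**Taking expectations.** For $n\le n_*$ we have $z\le\sigma/\sqrt n$. Therefore $\mathbb P(\bar Y_{k,n}[k]\le-3\sigma/\sqrt n)\ge\Phi(-4)$, where $\Phi$ is the standard normal distribution function. By Lemma D.1,
$$\mathbb P\Big(\inf_{m\ge n}\bar Y_{0,m}[k]\ge-2\sigma/\sqrt n\Big)\ge1-e^{-2}.$$
These two events and $E_k$ are independent, and the first two together imply $Z_{k,n}\ge\sigma/\sqrt n$. Hence
$$\mathbb E[Z]\ge\kappa K\sigma\sum_{n\le n_*}n^{-1/2}\ge\kappa K\sigma\sqrt{n_*}\ge\frac{\kappa K\sigma^2}{\sqrt2\,z}.$$

As a function of the types and the noise, $Z$ does not depend on $G$. By the strong law, the events $A_G$ increase to an event of probability one as $G\to\infty$. So the right side of (8) increases to $\mathbb E[Z]$. It does not depend on the mechanism, and one sufficiently large $G$ proves the theorem. ∎

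### C.2 Proof of Theorem 4

**Instances.** Fix $w\in(0,1/4]$. A user draws a group $k\in[K]$ and a number $u\in[0,1]$, uniformly and independently, and has type $(e_k+ue_0)/2$. For $s\in[w,2w]^K$, set $\mu_0=(4/L)e_0$. For $k\in[K]$, set
$$\mu_k[0]=0,\qquad\mu_k[k]=\frac{4s_k}L,\qquad\mu_k[j]=-\frac2{Lw}\quad\text{for }j\in[K]\setminus\{k\}.$$

A user $(k,u)$ has utility $2u/L$ for arm $0$ and $2s_k/L$ for arm $k$. Every other arm has utility $-1/(Lw)$, and we call choosing it *foreign*. The gap is $2|u-s_k|/L$, so Assumption 3 holds. Arm $k$ is the favorite of a fraction $s_k/K\ge w/K$ of the users, and arm $0$ of at least one half.

Draw the $s_k$ independently with density $(2/w)\sin^2(\pi(s_k-w)/w)$ on $[w,2w]$. This density has Fisher information $4\pi^2/w^2\le40/w^2$. From now on, expectations include this prior. Let $\bar R=\sum_{t\le T}\mathbb E[r_t]$. It suffices to bound $\bar R$ from below.

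**From regret to estimation.** Let $S_k(t)\subseteq[0,1]$ be the set of $u$ for which user $(k,u)$ would choose arm $k$ in round $t$. Let $\hat s_k(t)$ be its Lebesgue measure. This number is determined by the history and the posted payments, so it is an estimator of $s_k$.

On the symmetric difference of $S_k(t)$ and $[0,s_k]$, the regret is at least $2|u-s_k|/L$. The part of that difference on one side of $s_k$ has measure at least $|\hat s_k(t)-s_k|$. Integrating over $u$ gives
$$\mathbb E[r_t]\ge\frac1{KL}\sum_{k=1}^K\mathbb E\big[(\hat s_k(t)-s_k)^2\big].\tag{9}$$

The likelihood of the history depends on $s_k$ only through the Gaussian densities of the observed outcomes of arm $k$. Its logarithmic derivative is a sum of martingale differences, one for each such outcome, with conditional variance $16/(\sigma L)^2$. The Fisher information is therefore $16/(\sigma L)^2$ times the expected value of $n_k(t)$.

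Apply Lemma D.3 to $s_k$, conditionally on the other coordinates of $s$. Jensen's inequality over those coordinates and over $k$ then yields
$$\mathbb E[r_t]\ge\frac1L\left(\frac{16}{K\sigma^2L^2}\sum_{k=1}^K\mathbb E[n_k(t)]+\frac{40}{w^2}\right)^{-1}.\tag{10}$$

**Counting outcomes.** Suppose an integer $t_1\le T$ satisfies
$$wt_1\ge K\qquad\text{and}\qquad L\bar R\le w^2t_1.\tag{11}$$
We bound the expected number of public outcomes of arms $1,\dots,K$ at round $t_1$. They come from three sources.

- There are $K\le wt_1$ initial outcomes.
- By (9), the probability that the user in round $t$ chooses their own group's arm is $K^{-1}\sum_k\mathbb E[\hat s_k(t)]\le2w+\sqrt{L\,\mathbb E[r_t]}$. By Cauchy–Schwarz, these probabilities sum to at most $2wt_1+\sqrt{t_1L\bar R}\le3wt_1$.
- Each foreign choice has regret at least $1/(Lw)$. Their expected number is thus at most $Lw\bar R\le wt_1$.

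The total is at most $5wt_1$. Substituting into (10), we get for every $t\le t_1$
$$\mathbb E[r_t]\ge\frac1{80L}\left(\frac{wt_1}{K\sigma^2L^2}+\frac1{w^2}\right)^{-1}.\tag{12}$$

**Part 1.** Take $w=Kp$, so that Assumption 2 holds. We may suppose that $\bar R\le(\sigma^2L/p)\log T$, since otherwise there is nothing to prove. For large $T$, every integer $t_1\in[\sqrt T,T]$ then satisfies (11) and $w^3t_1\ge K\sigma^2L^2$. Taking $t=t_1$ in (12) gives $\mathbb E[r_t]\ge\sigma^2L/(160pt)$ on this range. Summing over it yields $\bar R\ge\kappa(\sigma^2L/p)\log T$.

**Part 2.** Take $w=(K\sigma^2L^2/T)^{1/3}$. For large $T$ we have $w\le1/4$ and $wT\ge K$. Either $\bar R>w^2T/L$, or (11) holds with $t_1=T$. In the latter case, (12) gives $\mathbb E[r_t]\ge w^2/(160L)$ for all $t\le T$. In both cases,
$$\bar R\ge\frac{w^2T}{160L}=\frac{(K\sigma^2)^{2/3}(LT)^{1/3}}{160}.$$
Since $K\ge N/2$, the proof is complete. ∎

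## Appendix D. Auxiliary lemmas

The following facts are standard.

**Lemma D.1 (Maximal inequality for averages).** Let $S_m$ be the partial sums of independent mean-zero $\sigma^2$-sub-Gaussian variables. For $x>0$,
$$\mathbb P\Big(\sup_{m\ge n}S_m/m\ge x\Big)\le e^{-nx^2/(2\sigma^2)}.$$

*Proof.* For $0<y<x$, the process $\exp(yS_m/\sigma^2-my^2/(2\sigma^2))$ is a nonnegative supermartingale starting at one. If $S_m\ge my$ for some $m\ge n$, it reaches $e^{ny^2/(2\sigma^2)}$. Apply Ville's inequality and let $y\uparrow x$. ∎

**Lemma D.2 (Lower tail for adapted indicators).** Let $I_1,\dots,I_m$ be adapted indicators whose conditional means given the past are $\alpha_1,\dots,\alpha_m$. For $y>0$,
$$\mathbb P\Big(\sum_sI_s\le y\ \text{ and }\ \sum_s\alpha_s\ge2y\Big)\le e^{-y/4}.$$

*Proof.* The conditional mean of $2^{-I_s}$ is $1-\alpha_s/2\le e^{-\alpha_s/2}$. So $\prod_s2^{-I_s}e^{\alpha_s/2}$ has mean at most one. On the stated event it is at least $e^{(1-\log2)y}\ge e^{y/4}$. Apply Markov's inequality. ∎

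**Lemma D.3 (van Trees inequality; Gill and Levit, 1995).** Let a real parameter $s$ have an absolutely continuous prior density on a compact interval, vanishing at the endpoints, with Fisher information $J_0$. Suppose the density of the data is absolutely continuous in $s$, and its logarithmic derivative has mean zero and variance $J(s)$. Then every estimator $\hat s$ satisfies
$$\mathbb E[(\hat s-s)^2]\ge\frac1{\mathbb E[J(s)]+J_0}.$$
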